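# A Short Proof of False Discovery Rate Control for AMDP in High-Dimensional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening many candidate mediators requires testing many composite null hypotheses. The AMDP procedure of Ding and Zhu ranks these hypotheses by an estimated local false discovery rate, and estimates the number of false discoveries from three reflections of the rejection region. Its main theorem asserts asymptotic control of the false discovery rate (FDR). In this paper, we give a short and elementary proof. Each pair of p-values is folded into one quadrant and given a sign, which is a fair coin under all three types of null. The error of the estimate then reduces to a difference of two monotone counts, and Chebyshev's inequality at finitely many thresholds finishes the argument. We state two of the hypotheses in the form in which the original proof uses them, and show that the theorem is false if they are read literally.

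## 1 Introduction

Mediation analysis asks whether an exposure affects an outcome through an intermediate variable. For each of $J$ candidate mediators, one p-value tests the exposure–mediator effect and another tests the mediator–outcome effect. A candidate is null if either effect vanishes. If $\Delta_0$ indexes the null candidates and $\widehat\Delta$ the selected ones, the usual error measures [2] are

$$
\mathrm{FDP}=\frac{|\widehat\Delta\cap\Delta_0|}{|\widehat\Delta|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].
$$

Several procedures exploit the composite structure of this null. Dai et al. [5] calibrated the larger p-value against a mixture distribution. Deng et al. [6], following the mirror principle of Barber and Candès [1], obtained finite-sample control from two reflected regions, at the price of counting doubly null candidates twice. Ding and Zhu [7] proposed AMDP, which subtracts the count in a third region to remove this excess.

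The subtraction destroys the monotonicity of the estimated count. The proof of the main theorem of [7], its Theorem 2, treats the three null types separately, uses four uniform limit laws, and compares three versions of the FDP. We know of no other proof. Our contributions are as follows:

- We reduce the four regions and three null types to two monotone counts with the same asymptotic mean. The theorem then follows from a weak law of large numbers.
- We cover two points that the original argument passes over. Consistency is assumed at the observed pairs but is needed at their reflections, and the supremum defining the cutoff need not be attained.
- We make explicit the uniformity and nondegeneracy on which the original argument relies, and give examples of what fails without them.

The individual devices are known. Folding is the masking map of Lei and Fithian [8], used for vectors in [6]. Dai et al. [4] built mirror statistics on the fact that a product of two independent signs is fair when one factor is, and their Proposition 2 is the closest earlier result to the theorem. The grid argument is classical, and Xing et al. [11] use it for mirror statistics. Bounding a random cutoff by a fixed feasible one follows Storey et al. [9]. The simplification here comes from recognizing the AMDP estimate as a sum of such sign products.

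Section 2 states the procedure and the results, and Section 3 concludes. The Appendix compares the proofs, discusses the assumptions, and gives the proofs. The proof of the main theorem is contained in Appendix C.2.

## 2 AMDP: FDR control through a single sign

We use the four-group model of [7]. The pairs $(H_j,p_j)$, $j=1,\dots,J$, are independent and identically distributed, with $p_j=(p_{1j},p_{2j})$. The label $H_j\in\{00,01,10,11\}$ records which effects are nonzero and has fixed probabilities $\pi_{00}>0$, $\pi_{01}$, $\pi_{10}$, $\pi_{11}$. Given its label, $p_j$ has density $f_{00}\equiv1$, $f_{01}$, $f_{10}$ or $f_{11}$ on the unit square. The mixture density $f$ therefore satisfies $f\ge\pi_{00}$, and $\Delta_0=\{j:H_j\ne11\}$.

The densities may depend on the sample size $n$. Limits are taken along a sequence with $n,J\to\infty$.

### 2.1 Optimal rejection region under the four-group model

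The local FDR is

$$
\mathrm{fdr}(p)=\mathbb P(1\in\Delta_0\mid p_1=p)=1-\pi_{11}f_{11}(p)/f(p).
$$

Its role is explained by the problem

$$
\max_S\ \mathbb P(p_1\in S\mid H_1=11)\quad\text{subject to}\quad \mathbb P(1\in\Delta_0\mid p_1\in S)\le\alpha. \tag{1}
$$

The following is Theorem 1 of [7]. We include it for completeness, although FDR control does not depend on it.

**Theorem 1.** *Suppose that the four densities are continuous on $(0,1)^2$ and that $\{\mathrm{fdr}=t\}$ has measure zero for each $t\in(0,1]$. If $\inf\mathrm{fdr}<\alpha<1-\pi_{11}$, there is exactly one $\zeta$ for which $S(\zeta)=\{\mathrm{fdr}\le\zeta\}$ solves (1).*

**Remark 1.** Outside this range the problem is trivial. For larger $\alpha$ the whole square is feasible, and for smaller $\alpha$ no region of positive probability is.

### 2.2 The estimator of local FDR

For a bandwidth $b\le1/4$, the kernel $K_x$ of Chen [3] is the $\mathrm{Beta}(u(x),u(1-x))$ density, where

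$$
u(x)=\begin{cases}2b^2+2.5-\sqrt{(2b^2+1.5)^2-x^2-x/b},&x\le2b,\\ x/b,&x>2b.\end{cases}
$$

Both parameters lie in $[1,1/b]$. The bandwidth prescribed in [7, Proposition 1] satisfies $b\to0$ and $Jb^2\to\infty$. We assume only $Jb\to\infty$.

Let $\hat g_i(x)$ be the average of $K_x(p_{ij})$ over all $j$. Let $\hat k_i(x)$ be its average over those $j$ whose other coordinate exceeds $1/2$. For a fixed $\lambda\in[0,1)$, put

$$
\hat\pi_{0\cdot}=\frac{\#\{j:p_{1j}>\lambda\}}{J(1-\lambda)},\quad
\hat\pi_{\cdot0}=\frac{\#\{j:p_{2j}>\lambda\}}{J(1-\lambda)},\quad
\hat\pi_{00}=\frac{\#\{j:p_{1j}\wedge p_{2j}>\lambda\}}{J(1-\lambda)^2}.
$$

Substituting equations (10)–(16) of [7] into its equation (17) gives the AMDP estimator

$$
\widehat{\mathrm{fdr}}(x,y)=\frac{\hat\pi_{\cdot0}\hat k_1(x)+\hat\pi_{0\cdot}\hat k_2(y)-\hat\pi_{00}}{\hat g_1(x)\,\hat g_2(y)}. \tag{2}
$$

### 2.3 Asymptotic FDR control

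Write $D=[0,1/2]^2$, $\sigma_1(x,y)=(1-x,y)$ and $\sigma_2(x,y)=(x,1-y)$. We use the two assumptions of [7], the second in the form explained in its Section 2.2 and Appendix D.2.

**Assumption 1.** *The density $f_{01}$ is invariant under $\sigma_1$, $f_{10}$ under $\sigma_2$, and $f_{00}$ under both.*

**Assumption 2.** *Under each label, the p-value of a nonzero effect exceeds $1/2$ with probability tending to zero.*

As in [7], rejection regions are subsets of $D$. Let $\widehat S(\zeta)=\{p\in D:\widehat{\mathrm{fdr}}(p)\le\zeta\}$ and $C(A)=\#\{j:p_j\in A\}$, and define

$$
\begin{gathered}
R(\zeta)=C(\widehat S(\zeta))\vee1,\qquad V(\zeta)=\#\{j\in\Delta_0:p_j\in\widehat S(\zeta)\},\\
\widehat V(\zeta)=C(\sigma_1\widehat S(\zeta))+C(\sigma_2\widehat S(\zeta))-C(\sigma_1\sigma_2\widehat S(\zeta))+1.
\end{gathered}
$$

Thus $\mathrm{FDP}(\zeta)=V(\zeta)/R(\zeta)$. Call $\zeta>0$ *feasible* if $\widehat V(\zeta)\le\alpha R(\zeta)$.

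**Algorithm 1** (AMDP [7], at level $\alpha\in(0,1)$).

1. Compute the estimator (2).
2. Let $\zeta^\star$ be the supremum of the feasible thresholds.
3. Select $\{j:p_j\in\widehat S(\zeta^\star)\}$. If no threshold is feasible, select nothing.

**Theorem 2.** *Let Assumptions 1–2 hold, and suppose that*

*(i) $J^{-1}\sum_{j=1}^J|\widehat{\mathrm{fdr}}(p_j)-\mathrm{fdr}(p_j)|\to0$ in probability;*

*(ii) the null distribution of the local FDR on $D$ is continuous, uniformly in $n$, meaning that*

$$
\omega(\delta):=\limsup_{n}\sup_{t\in[0,1]}\mathbb P\big(1\in\Delta_0,\ p_1\in D,\ |\mathrm{fdr}(p_1)-t|\le\delta\big)\to0\quad\text{as }\delta\downarrow0;
$$

*(iii) for each $a\in(0,1)$ there is a constant $\zeta_a\in(0,1]$ with $\mathbb P(\mathrm{FDP}(\zeta_a)\le a)\to1$, which is nondegenerate in the sense that $J/R(\zeta_a)=O_p(1)$.*

*Then*

$$
\mathrm{FDP}(\zeta^\star)\le\alpha+o_p(1)\qquad\text{and}\qquad\limsup_{n,J\to\infty}\mathrm{FDR}(\zeta^\star)\le\alpha.
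$$

*Without (iii), we still have $V(\zeta^\star)\le\alpha R(\zeta^\star)+o_p(J)$.*

**Remark 2.** The statement printed in [7] mentions neither the uniformity in (ii) nor the nondegeneracy in (iii), but its proof uses both. Uniformity is invoked after (A.49) and (A.51), over the whole square rather than only $D$. Nondegeneracy is needed in (A.53) and (A.56), where errors of size $o_p(J)$ are divided by the number of rejections. Without these conventions the statement is false for Algorithm 1 itself; see Appendix B.

The proof describes each pair by its *fold* and its *sign*:

$$
q_j=\big(p_{1j}\wedge(1-p_{1j}),\ p_{2j}\wedge(1-p_{2j})\big),\qquad
s_j=\operatorname{sign}\big\{(\tfrac12-p_{1j})(\tfrac12-p_{2j})\big\}.
$$

A null candidate contributes exactly $s_j\mathbb I\{\widehat{\mathrm{fdr}}(q_j)\le\zeta\}$ to $V(\zeta)-\widehat V(\zeta)$, whatever its type. Proofs of Theorems 1–2 are in Appendix C.

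## 3 Discussion

We have derived FDR control for AMDP from the fairness of one sign. The formula (2) enters only through Lemma 1 below. The same proof therefore applies to any uniformly consistent estimator of the local FDR.

**Limitation.** Like Theorem 2 of [7], our result assumes the consistency condition (i). This is a real restriction, since (2) estimates $f$ by a product. Condition (ii) fails when nulls and alternatives become perfectly separated, because the null local FDR then accumulates at 1. Neither proof covers that regime. Example 2 shows that consistency alone is insufficient there, and we do not settle how the particular estimator (2) behaves.

# Appendix

## A Comparison with the existing proof

| | Ding and Zhu [7, Appendix E.2.2] | Appendix C.2 |
|---|---|---|
| Null counts | Six processes, by type and region | Two, by sign |
| Limit laws | Four uniform laws, via Glivenko–Cantelli | Chebyshev's inequality at fixed thresholds |
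| Random cutoff | Three FDP ratios and a conditioning argument | One inequality between counts |
| Estimator at reflected points | Left to analogy | Lemma 1 |
| Unattained supremum | Not treated | Covered by the same inequality |

We retain one step of the original proof: the comparison of indicators for the estimated and true local FDR, as in its (A.49). No result of [7] is assumed.

## B Discussions on the assumptions

The examples below explain Remark 2 and are not used in the proofs. In both, the coordinates are independent. Each is non-null with probability $\gamma=0.01$, in which case it has density $h_n$, and is uniform otherwise. Then

$$
\mathrm{fdr}(x,y)=1-w(x)w(y),\qquad w=\frac{\gamma h_n}{1-\gamma+\gamma h_n}. \tag{A.1}
$$

Each $h_n$ will be strictly decreasing and will tend to zero uniformly on $[1/2,1]$. Hence Assumptions 1–2 hold, and the null distribution of the local FDR is continuous for every $n$.

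**Example 1: Algorithm 1 fails without nondegeneracy.** The cause is an early chance crossing of the threshold, a mechanism that Zhang [12] studies for ordinary mirror rules. Take

$$
h(x)=8(\tfrac12-x)_+,\qquad h_n(x)=(1-\tfrac1n)h(x)+\tfrac2n(1-x),\qquad n=J^2,\qquad\lambda=\tfrac12 .
$$

The densities are bounded, and the local FDR converges uniformly to a function whose level sets in $D$ have measure zero. So (ii) holds. Replacing $h_n$ by $h$ changes the law of the sample by $O(1/J)$ in total variation, so we may compute with $h$. Note that $\mathrm{fdr}>0.99$ everywhere.

First fix $b$ and put $h_b(x)=\int K_xh$. The uniform law of large numbers applies to the kernels and, near $x=0$, to their derivatives, which have an integrable logarithmic envelope. Thus (2) converges uniformly to (A.1) with $h_b$ in place of $h_n$, and its gradient converges uniformly near the origin.

Away from the breakpoint of $u$, the derivative $h_b'(x)$ on $[0,1/2]$ is the covariance under $K_x$ of $h(t)$ with $\partial_x\log K_x(t)$. The latter is strictly increasing in $t$, so $h_b'<0$. The limit of (2) therefore has its unique minimum on $D$ at the origin, with gradient $(\kappa,\kappa)$ for some $\kappa>0$.

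The folds have a positive continuous density. Their three smallest coordinate sums, multiplied by $\sqrt J$, thus converge in law to distinct positive values. Consequently, with probability tending to one, the two smallest scores $\widehat{\mathrm{fdr}}(q_j)$ belong to the two folds with the smallest sums.

Given the folds, the quadrants of the pairs are independent. Each quadrant has probability at least $(0.99/2.02)^2>0.24$, since the marginal density lies in $[0.99,1.03]$. So with probability at least $2(0.24)^2-o(1)$, one of these two pairs lies in $D$ and the other in $\sigma_1\sigma_2D$. Then $\widehat V=0$ at the second score, and the selection is nonempty. Given all the p-values, every candidate is null with probability above $0.99$, so

$$
\liminf\mathrm{FDR}\ge0.99\cdot2(0.24)^2>0.11\qquad\text{for every }\alpha .
$$

Finally, let $b\to0$ so slowly that these conclusions persist and $Jb^2\to\infty$. Since $h_b\to h$ uniformly, (i) holds. The printed form of (iii) holds with $\zeta_a=1/2$, where nothing is selected with probability tending to one. All printed hypotheses are met, yet control fails at $\alpha=0.1$.

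**Example 2: without uniformity, consistency is insufficient.** Take $h_n(x)=n(1-x)^{n-1}$ for $n\ge3$. Then $\mathrm{fdr}(p_j)$ tends in probability to 1 for nulls and to 0 for alternatives. Consider the estimator equal to $\mathrm{fdr}\wedge(1-1/n)$ at the observed pairs and to $\mathrm{fdr}$ elsewhere. Its uniform error is at most $1/n$, and (iii) holds in full with $\zeta_a=1/2$.

For every fixed $x>0$ we eventually have $w(x)<1/n$. So all but $o_p(J)$ of the pairs outside $D$ have scores $\widehat{\mathrm{fdr}}(q_j)>1-1/n$, whereas no pair in $D$ does. With probability tending to one, $1-1/n$ is feasible and every pair in $D$ is selected. The FDP tends to $1-4\gamma^2/(1+\gamma)^2>0.99$.

## C Proofs

### C.1 Proof of Theorem 1

This is the Neyman–Pearson argument; compare [8, 10]. Put $L=\mathrm{fdr}(p_1)$ and $I_S=\mathbb I(p_1\in S)$. Problem (1) maximizes $\mathbb E[(1-L)I_S]$ subject to $\mathbb E[(L-\alpha)I_S]\le0$.

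The continuous function $t\mapsto\mathbb E[(L-\alpha)\mathbb I(L\le t)]$ is negative at $\alpha$ and positive at 1, so it has a root $\zeta\in(\alpha,1)$. For any $S$ satisfying the constraint, let $d=I_{S(\zeta)}-I_S$. Then

$$
(\zeta-\alpha)\,\mathbb E[(1-L)d]=(1-\alpha)\,\mathbb E[(\zeta-L)d]+(1-\zeta)\,\mathbb E[(L-\alpha)d].
$$

Both terms on the right are nonnegative, and the first vanishes only if $d=0$ almost surely. So $S(\zeta)$ is the unique solution up to null sets.

The continuous function $\mathrm{fdr}$ takes values on both sides of $\zeta$. Any other threshold therefore changes the region on a nonempty open set, which has positive probability. $\square$

### C.2 Proof of Theorem 2

Under each null label, some reflection preserves both the law of $p_1$ and the fold $q_1$, and reverses $s_1$. Hence, for every Borel set $B\subseteq D$,

$$
\mathbb P(1\in\Delta_0,\ q_1\in B,\ s_1=\pm1)=\tfrac12\,\mathbb P(1\in\Delta_0,\ q_1\in B). \tag{A.2}
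$$

Also, uniformly in $B$,

$$
\mathbb P(1\in\Delta_0,\ q_1\in B)\le4\,\mathbb P(1\in\Delta_0,\ p_1\in B)+o(1). \tag{A.3}
$$

Indeed, folding a null coordinate costs a factor of 2 by Assumption 1, and a non-null coordinate needs folding with probability $o(1)$ by Assumption 2.

#### C.2.1 Consistency at the folded points

**Lemma 1.** *Under Assumptions 1–2 and (i), for every $\delta>0$,*

$$
\mathbb P\big(1\in\Delta_0,\ |\widehat{\mathrm{fdr}}(q_1)-\mathrm{fdr}(q_1)|>\delta\big)\to0 .
$$

*Proof of Lemma 1.* A beta density $K$ with parameters $u,v\in[1,1/b]$ is bounded by $1/b$. To see this, integrate $K(rt)\ge r^{u-1}K(t)$ and $K(1-r(1-t))\ge r^{v-1}K(t)$ over $r\in[0,1]$, which gives $1\ge K(t)\{t/u+(1-t)/v\}\ge bK(t)$.

At a given point, (2) is built from nine sample means $J^{-1}\sum_j\psi(p_j)$. Each $\psi$ is an indicator, a kernel, or a kernel in one coordinate times an indicator in the other. In every case $0\le\psi\le1/b$ and $\int\psi\ge c:=\min\{1/2,(1-\lambda)^2\}$. So $\psi(p_j)$ has mean $\mu\ge c\pi_{00}$ and variance at most $\mu/b$. Let $\varphi$ be the deterministic function obtained from (2) by replacing each sample mean with its $\mu$.

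Now evaluate (2) at $p_1$ or at $q_1$, and condition on $p_1$. The term $j=1$ contributes at most $1/(Jb)\to0$ to each mean. By Chebyshev's inequality for the remaining terms, each mean equals $\mu\{1+o_p(1)\}$.

Each of the three fractions making up (2) therefore equals its counterpart in $\varphi$ times $1+o_p(1)$. These counterparts are bounded, because the population versions satisfy $g_i\ge\pi_{00}$ and $k_i/g_i\le2/\pi_{00}$. Thus $\widehat{\mathrm{fdr}}-\varphi=o_p(1)$ at both $p_1$ and $q_1$.

Truncating the summands of (i) at 1 and using exchangeability gives $\widehat{\mathrm{fdr}}(p_1)-\mathrm{fdr}(p_1)=o_p(1)$. So the deterministic set $B=\{p\in D:|\varphi(p)-\mathrm{fdr}(p)|>\delta/2\}$ satisfies $\mathbb P(p_1\in B)\to0$. By (A.3), $\mathbb P(1\in\Delta_0,\ q_1\in B)\to0$, and the lemma follows. $\square$

#### C.2.2 Proof of Theorem 2

Define

$$
N_\pm(t)=\#\{j\in\Delta_0:s_j=\pm1,\ \widehat{\mathrm{fdr}}(q_j)\le t\},\qquad M=\#\{j\notin\Delta_0:p_j\notin D\}.
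$$

Assumption 2 and Markov's inequality give $M=o_p(J)$. Almost surely, $N_+$ counts the nulls in $\widehat S\cup\sigma_1\sigma_2\widehat S$, and $N_-$ counts those in $\sigma_1\widehat S\cup\sigma_2\widehat S$. The regions grow with the threshold, so for $\zeta\le\zeta'$,

$$
V(\zeta')-\widehat V(\zeta)\le N_+(\zeta')-N_-(\zeta)+M,\qquad
\widehat V(\zeta)-V(\zeta)\le N_-(\zeta)-N_+(\zeta)+M+1. \tag{A.4}
$$

**Step 1: a fixed threshold.** Put $G(t)=\frac12\mathbb P(1\in\Delta_0,\ \mathrm{fdr}(q_1)\le t)$. We claim that for each fixed $t\in[0,1]\cup\{\infty\}$,

$$
N_\pm(t)/J=G(t)+o_p(1). \tag{A.5}
$$

With $\mathrm{fdr}$ in place of $\widehat{\mathrm{fdr}}$, both counts are $\mathrm{Binomial}(J,G(t))$ by (A.2), and Chebyshev's inequality applies. For $t=\infty$ this replacement changes nothing. For $t\le1$ it affects a null index $j$ only if

$$
|\widehat{\mathrm{fdr}}(q_j)-\mathrm{fdr}(q_j)|>\delta\qquad\text{or}\qquad|\mathrm{fdr}(q_j)-t|\le\delta.
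$$

By Lemma 1 and (A.3), the expected number of such indices is at most $J\{4\omega(\delta)+o(1)\}$. Since $\delta>0$ is arbitrary, (ii) and Markov's inequality give (A.5).

**Step 2: the random cutoff.** Fix an integer $m\ge1$. Let $t_k=k/m$ for $0\le k\le m$, and let $t_{m+1}=\infty$. Since $G(\infty)=G(1)$, (A.3) bounds every increment $G(t_k)-G(t_{k-1})$ by $2\omega(1/m)+o(1)$.

If no threshold is feasible, there are no false discoveries. Otherwise $t_{k-1}<\zeta^\star\le t_k$ for some $k$, and by the definition of a supremum some $\zeta\in(t_{k-1},\zeta^\star]$ is feasible. Then $\widehat V(\zeta)\le\alpha R(\zeta)\le\alpha R(\zeta^\star)$. By (A.4), the monotonicity of $N_\pm$, and (A.5) at the grid points,

$$
\frac{V(\zeta^\star)-\alpha R(\zeta^\star)}J\le\max_{1\le k\le m+1}\frac{N_+(t_k)-N_-(t_{k-1})}J+\frac MJ\le2\omega(1/m)+o_p(1).
$$

Since $m$ is arbitrary,

$$
V(\zeta^\star)\le\alpha R(\zeta^\star)+o_p(J). \tag{A.6}
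$$

**Step 3: the denominator.** Take $\zeta_0=\zeta_{\alpha/2}$ from (iii). By (A.4) and (A.5),

$$
\widehat V(\zeta_0)\le V(\zeta_0)+o_p(J)\le\{\alpha/2+o_p(1)\}R(\zeta_0).
$$

With probability tending to one, $\zeta_0$ is therefore feasible and $R(\zeta^\star)\ge R(\zeta_0)$. Hence $J/R(\zeta^\star)=O_p(1)$.

Dividing (A.6) by $R(\zeta^\star)$ gives $\mathrm{FDP}(\zeta^\star)\le\alpha+o_p(1)$. Since $0\le\mathrm{FDP}\le1$, bounded convergence gives $\limsup\mathrm{FDR}(\zeta^\star)\le\alpha$. $\square$
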